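# Sharp Length-Independent String Stability and Lag Robustness of a Nonlinear CTH-Based Adaptive Cruise Controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the nonlinear Constant Time Headway (CTH) controller of Theodosis, Samii and Bekiaris-Liberis. In their string stability theorem, initial errors of size $\varepsilon$ contribute a term of order $n\varepsilon$ at the $n$-th vehicle. We determine the correct order for heterogeneous platoons whose headways and gains lie in fixed compact ranges, assuming that the speed-dependent gain has a simple zero at standstill. The peak speed overshoot is $O(\sqrt\varepsilon)$ for every platoon length. It is $O(\varepsilon)$ when the leader's speed and the initial speeds stay away from zero and from the speed limit. For finite $p$, the contribution to the $L^p$ norm grows as $n^{1/p}$. Matching lower bounds are proved at every fixed equilibrium speed. We also show that, for a non-decreasing saturation and under two explicit conditions, collision avoidance, the speed bounds and unit-gain $L^p$ string stability persist on an explicit invariant set when the actuator has a lag. For the linear and hyperbolic tangent designs of the original work, the conditions hold for all small lags. Non-negative speeds cannot be guaranteed when the lag exceeds a quarter of the headway.

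## 1. Introduction

A platoon of vehicles under Adaptive Cruise Control (ACC) is a cascade in which each vehicle reacts to its predecessor. Many designs use the Constant Time Headway (CTH) policy, under which the desired gap is an affine function of the speed (see [8], [14]). Since nothing limits the number of vehicles that follow one another on a road, guarantees for such designs should remain informative for long platoons.

String stability formalizes this requirement. The definition of Swaroop and Hedrick [15] asks that uniformly small initial errors produce uniformly small errors along the whole string. The $L^p$ framework of [13] also accounts for the leader's input. The criteria of [10] give input gains that are independent of the length, while the initial-condition term may depend on it. Fully length-independent bounds are available for nonlinear strings when the gain of each link is strictly less than one (see [2], [15]), and for certain linear time-headway controllers (see [6]). The gain between successive speeds, however, cannot be less than one, because a follower must eventually copy a constant speed.

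For nonlinear controllers with safety guarantees, the closest results are therefore link-wise estimates with an additive term for each vehicle. This is the form of the estimates in [9] and of the recent funnel-control result [17], whose offset is multiplied by the vehicle index upon iteration. It is also the form of the string stability theorem of Theodosis, Samii and Bekiaris-Liberis [16, Theorem 3], which is our starting point. For initial errors of size $\varepsilon$, that theorem gives a term of order $n\varepsilon$ at vehicle $n$. It does not exclude that arbitrarily small errors bring the tail of a long platoon to a halt.

Actuator lag raises a second question. Collision avoidance for linear platoons is obtained from external positivity in [12]. In [4], safety under lag is established with barrier functions, and string stability is studied by linearization. In [16], lag is compensated by communicating the predecessor's acceleration. Robustness of the communication-free controller to small lags is predicted in [16, Remark 3] and left unproved.

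We address both questions without changing the controller of [16]. Our contributions are the following.

1. If the speed-dependent gain has a simple zero at standstill, we prove an $L^\infty$ estimate independent of $n$, and $L^p$ estimates in which $n$ is replaced by $n^{1/p}$. They hold on the whole safe set, with unit gain from the leader. The constants depend on the headways and gains only through their ranges (Theorem 1).
2. Under the same assumption, the orders in $n$ and $\varepsilon$ are optimal at every fixed equilibrium speed. At standstill and at the speed limit, spacing errors of size $\varepsilon$ do produce waves of amplitude of order $\sqrt\varepsilon$ (Theorem 2).
3. For a non-decreasing saturation and under two explicit conditions on the lag, we prove safety, unit-gain $L^p$ string stability for $1\le p\le\infty$, and a maximum principle on an explicit invariant set (Theorem 3).
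4. For small lags, we verify those conditions for a class containing both saturations of [16]. For linear spacing feedback, the supremum over all gains of the tolerable lag is a quarter of the headway (Proposition 1).

Some of the tools are borrowed. Convex entropies are standard for follow-the-leader models [7] and for relaxation systems [3]. Integrating in time and comparing with exponentials, as in our lower bound, is classical for epidemic fronts [5]. The variable $w_i$ of Section 4 is an extended barrier function of the kind used in [4].

Section 2 recalls the controller. Section 3 gives the length-independent estimates and their optimality, and Section 4 treats actuator lag. The proofs are collected in Section 5, and Section 6 concludes.

**Notation.**

* $\mathbb R_+=[0,\infty)$, $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$.
* $\|f\|_{[0,t],p}$ and $\|f\|_p$ are the $L^p$ norms of $f$ on $[0,t]$ and on $\mathbb R_+$.
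* Given the speed limit $v_{\max}$, we put $d(v)=\min\{v,v_{\max}-v\}$ for $v\in[0,v_{\max}]$.

## 2. The Nonlinear CTH-Based Controller

Let $s_i$ and $v_i$ be the spacing and the speed of vehicle $i$. The closed-loop system of [16] is

$$
\dot s_i=v_{i-1}-v_i,\qquad \dot v_i=F_i:=\frac{v_{i-1}-v_i}{h_i}+\beta_i\chi(v_i)\sigma(H_i),\qquad i=1,\dots,n, \tag{2.1}
$$

where

$$
H_i=s_i-r_i-h_iv_i,\qquad \chi(v)=(v_{\max}-v)\psi(v).
$$

The standstill spacing $r_i$ exceeds the vehicle length $\ell_i>0$. As in [16], we assume that:

* $\psi\in C^1(\mathbb R_+)$, $\psi(0)=0$, and $\psi(v)>0$ for $v>0$;
* $\sigma\in C^1(\mathbb R)$, $|\sigma(H)|\le|H|$, and $\inf_{0<|H|\le R}\sigma(H)/H>0$ for every $R>0$;
* the leader speed $v_0$ is *admissible*, meaning continuous with values in $[0,v_{\max}]$.

The headways and gains are arbitrary numbers $h_i\in[\underline h,\bar h]$ and $\beta_i\in[\underline\beta,\bar\beta]$, where $\underline h,\underline\beta>0$. A constant is called *structural* if it depends only on these four bounds and on $\psi,\sigma,v_{\max}$. In particular, it does not depend on $n$.

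We use one result of [16], namely its Theorem 2. Every solution of (2.1) that starts in

$$
D=\{(s,v)\in\mathbb R^{2n}:\ 0\le v_i\le v_{\max},\ s_i>\ell_i+h_iv_i,\ i=1,\dots,n\}
$$

exists for all $t\ge0$ and remains in $D$, and $H_i(t)$ lies between $0$ and $H_i(0)$.

For comparison, the speed estimates of [16, Theorem 3] read

$$
\|v_i-v^*\|_{[0,t],p}\le\|v_{i-1}-v^*\|_{[0,t],p}+\Big(\frac{h_i}{p}\Big)^{1/p}\Big(|v_i(0)-v^*|+\frac{|H_i(0)|}{h_i\kappa(|H_i(0)|)}\Big). \tag{2.2}
$$

Here $v^*\in[0,v_{\max}]$, the function $\kappa$ is positive and non-increasing, and the prefactor equals $1$ for $p=\infty$.

## 3. Length-Independent String Stability

The effect of spacing errors of size $\varepsilon$ near the speed $v$ is measured by

$$
\omega(\varepsilon,v)=\min\Big\{\sqrt\varepsilon,\ \frac{\varepsilon}{d(v)}\Big\},
$$

with $\omega(\varepsilon,v)=\sqrt\varepsilon$ when $d(v)=0$.

**Theorem 1.** *Suppose that $\psi'(0)>0$. There exist a structural constant $C$ and, for each $p\in[1,\infty)$, a constant $C_p$ depending only on $p$ and the structural data, such that the following hold for every $n$, every admissible $v_0$, every solution of (2.1) starting in $D$, all $i=1,\dots,n$ and all $t\ge0$.*

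*(a) Let $[m,M]$ be the smallest interval containing $v_0([0,t])$ and $v_1(0),\dots,v_n(0)$, and let $\varepsilon=\max_j|H_j(0)|$. Then, on $[0,t]$,*

$$
m-C\,\omega(\varepsilon,m)\le v_i\le M+C\,\omega(\varepsilon,M). \tag{3.1}
$$

*(b) For every $v^*\in[0,v_{\max}]$,*

$$
\|v_i-v^*\|_{[0,t],p}^p\le\|v_{i-1}-v^*\|_{[0,t],p}^p+C_p\Big(|v_i(0)-v^*|^p+|H_i(0)|\,\omega(|H_i(0)|,v^*)^{p-1}\Big). \tag{3.2}
$$

Put $\Delta=\max\{\|v_0-v^*\|_{[0,t],\infty},\ \max_j|v_j(0)-v^*|\}$. Part (a) gives

$$
\max_i\|v_i-v^*\|_{[0,t],\infty}\le\Delta+C\sqrt\varepsilon. \tag{3.3}
$$

If $d(v^*)>0$ and $\Delta\le d(v^*)/2$, the last term can be replaced by $2C\varepsilon/d(v^*)$. The spacings inherit these bounds, because $|s_i-r_i-h_iv^*|\le\varepsilon+h_i|v_i-v^*|$. The platoon is therefore string stable in the sense of [15] at every equilibrium speed, including the two speeds at which the spacing feedback vanishes.

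In (3.2), it is the $p$-th powers that add up along the string. Suppose that all $|v_j(0)-v^*|$ and $|H_j(0)|$ are at most $\varepsilon\le1$. The resulting bounds on $\|v_n-v^*\|_{[0,t],p}-\|v_0-v^*\|_{[0,t],p}$ have the following orders.

| | From (2.2) | Theorem 1, fixed $v^*\in(0,v_{\max})$ | Theorem 1, $v^*\in\{0,v_{\max}\}$ |
|---|---|---|---|
| $1\le p<\infty$ | $n\varepsilon$ | $n^{1/p}\varepsilon$ | $n^{1/p}\varepsilon^{(p+1)/(2p)}$ |
| $p=\infty$ | $n\varepsilon$ | $\varepsilon$, if $\Delta\le d(v^*)/2$ | $\sqrt\varepsilon$ |

**Remark 1.** (a) For $p=1$ the orders coincide. For $p>1$, the last column improves on (2.2) once $n$ is large compared with $\varepsilon^{-1/2}$. The factor $1/\kappa$, which is unbounded when $\sigma$ is bounded, is absent from Theorem 1.

(b) The choices of $\psi$ made in [16] are linear, so they satisfy $\psi'(0)>0$. This assumption matters only near standstill. Without it, (3.1) still holds when $m>0$, with $C$ depending also on $m$. Likewise, (3.2) still holds when $v^*>0$, with $C_p$ depending also on $v^*$.

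The next result shows that none of the four new orders can be improved.

**Theorem 2.** *Suppose that $\psi'(0)>0$, and fix $v^*\in[0,v_{\max}]$. There exist $c,\varepsilon_0>0$, depending only on $v^*$ and the structural data, with the following property. Let $0<\varepsilon\le\varepsilon_0$, and consider any infinite string (2.1) with $v_i(0)=v^*$ for all $i$, where:*

* *if $v^*<v_{\max}$, then $H_i(0)=\varepsilon$ for all $i$; if $v^*=v_{\max}$, then $H_i(0)=-\varepsilon>\ell_i-r_i$ for all $i$;*
* *if $0<v^*<v_{\max}$, then $v_0\equiv v^*$; otherwise $v_0$ is any admissible speed for which $v_0-v^*$ has compact support, $\|v_0-v^*\|_\infty\le\varepsilon$ and $\|v_0-v^*\|_1=1$.*

*Then, for every $p\in[1,\infty)$,*

$$
\liminf_{n\to\infty}\|v_n-v^*\|_\infty\ge c\,\omega(\varepsilon,v^*),\qquad
\liminf_{n\to\infty}\frac1n\|v_n-v^*\|_p^p\ge c^p\,\varepsilon\,\omega(\varepsilon,v^*)^{p-1}. \tag{3.4}
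$$

For example, let a platoon cruise at the speed limit with every gap too short by $\varepsilon$. If the leader loses one unit of distance, however gently, the speed far down the string drops by an amount of order $\sqrt\varepsilon$. Hence no length-independent estimate that is linear in the data holds at the speed limit. The same is true at standstill.

## 4. Safety and String Stability Under Actuator Lag

We now apply the same feedback $F_i$, without communication, to vehicles with lags $\tau_i>0$:

$$
\dot s_i=v_{i-1}-v_i,\qquad \dot v_i=a_i,\qquad \tau_i\dot a_i+a_i=F_i. \tag{4.1}
$$

The function $\chi$ is extended by zero outside $[0,v_{\max}]$. Define

$$
k_i(v)=h_i^2\beta_i\chi(v),\qquad K_i(v)=\int_0^vk_i,\qquad b_i=\max k_i,\qquad \Lambda_i=\sup_{0<v<v_{\max}}\frac{k_i(v)}{h_i\,d(v)}.
$$

Fix $\theta\in(0,1)$ and $R>0$. These numbers enter only the analysis. We use the variables

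$$
w_i=v_i+\theta h_ia_i,\qquad Y_i=H_i-h_i\tau_ia_i+\tau_iK_i(v_i).
$$

Let $z_i\in[0,v_{\max}]$ be the unique speed for which $\tau_iK_i(z_i)$ is the point of $[0,\tau_iK_i(v_{\max})]$ nearest to $Y_i$. Thus $z_i$ expresses the spacing error as a speed. The safe set is

$$
D_\tau=\{(s,v,a):\ v_i,w_i\in[0,v_{\max}],\ \ Y_i>\ell_i-r_i,\ \ -R\le Y_i\le\tau_iK_i(v_{\max})+R\ \text{ for all }i\}.
$$

The conditions on the lags are

$$
\frac{\tau_i}{h_i}\Big(\frac1{\theta^2}+\frac{b_i}\theta+b_i^2\Big)+\Lambda_iR\le\frac1\theta-1, \tag{4.2}
$$

$$
\Big|\sigma\Big(\frac{\tau_i}\theta(w-v)+\tau_i\big(K_i(w)-K_i(v)\big)\Big)\Big|\ge\frac{\tau_i}\theta|w-v|\quad\text{for all }v,w\in[0,v_{\max}]. \tag{4.3}
$$

**Theorem 3.** *Suppose that $\sigma$ is non-decreasing and that (4.2) and (4.3) hold for all $i$. Let $v_0$ be admissible, let $v^*\in[0,v_{\max}]$, and consider a solution of (4.1) starting in $D_\tau$. Put*

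$$
\varepsilon_i=|Y_i(0)-\tau_iK_i(v^*)|,\qquad \rho_i=h_i|v_i(0)-v^*|+h_i|w_i(0)-v^*|+\varepsilon_i.
$$

*Then the following hold for all $i$ and all $t\ge0$.*

*(a) The solution exists on $\mathbb R_+$, remains in $D_\tau$, and satisfies*

$$
s_i>\ell_i+(h_i-\tau_i/\theta-\tau_ib_i)v_i\ge\ell_i+\theta h_iv_i.
$$

*(b) For $1\le p\le\infty$, with $\gamma_p=p$ for finite $p$ and $\gamma_\infty=1$,*

$$
\|v_i-v^*\|_{[0,t],p}\le\|v_{i-1}-v^*\|_{[0,t],p}+\gamma_p(\theta h_i)^{1/p-1}\rho_i. \tag{4.4}
$$

*(c) The speed $v_i(t)$ lies in the smallest interval containing $v_0([0,t])$ and the numbers $v_j(0),w_j(0),z_j(0)$ for $1\le j\le i$. Moreover, for $1<p<\infty$,*

$$
\begin{aligned}
\|v_i-v^*\|_{[0,t],p}^p\le{}&\|v_{i-1}-v^*\|_{[0,t],p}^p+h_i|v_i(0)-v^*|^p\\
&+h_i|w_i(0)-v^*|^p+p\,\varepsilon_i|z_i(0)-v^*|^{p-1}.
\end{aligned} \tag{4.5}
$$

*(d) If $v_0\equiv v^*\in(0,v_{\max})$, then $(s_i,v_i,a_i)\to(r_i+h_iv^*,v^*,0)$ as $t\to\infty$.*

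The quantity $\rho_i$ vanishes at the equilibrium, so (4.4) is the counterpart of (2.2) under lag. Part (c) is the counterpart of Theorem 1. Indeed, if $\psi'(0)>0$, there is a structural constant $c_K>0$ such that

$$
|K_i(w)-K_i(v)|\ge c_K|w-v|\max\{|w-v|,d(v)\},\qquad v,w\in[0,v_{\max}]. \tag{4.6}
$$

To see this, note that $k_i$ is then bounded below by a structural multiple of $d$. By concavity, the mean of $d$ between $v$ and $w$ is at least half of its maximum there, and this maximum is at least $\max\{d(v),|w-v|/2\}$.

By (4.6), $|z_i(0)-v^*|$ is at most a structural multiple of $\omega(\varepsilon_i/\tau_i,v^*)$, so the modulus of Theorem 1 reappears. This bound degenerates as $\tau_i\to0$, and Theorem 1 needs a separate proof.

**Proposition 1.** *(a) Suppose that $\psi'(0)>0$, that $\sigma$ is non-decreasing, and that $\sigma(H)=H+O(H^2)$ as $H\to0$. For every $R>0$ there exist $\theta\in(0,1)$ and $\tau^*>0$, independent of $n$, such that (4.2) and (4.3) hold whenever $\tau_i\le\tau^*$.*

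*(b) Let $\sigma(H)=H$ and $\tau_i<h_i/4$. For every $R>0$, conditions (4.2) and (4.3) hold with $\theta=1/2$ for all sufficiently small $\beta_i>0$.*

*(c) Let $\tau_1>h_1/4$. For any $\beta_1,\psi,\sigma$ as in Section 2, there are arbitrarily small admissible leader speeds for which the solution starting from $(s_1,v_1,a_1)=(r_1,0,0)$ attains a negative speed.*

**Remark 2.** (a) Proposition 1(a) covers $\sigma(H)=H$ and $\sigma(H)=\tilde H\tanh(H/\tilde H)$ with linear $\psi$, which are the designs of [16]. For them, Theorem 3 proves the robustness of safety, string stability and convergence predicted in [16, Remark 3], for initial states in $D_\tau$. That remark appeals to the linear string stability condition $\tau\le h/2$. Proposition 1(c) shows that non-negative speeds require the classical critical-damping condition $\tau\le h/4$.

(b) Consider the tuning of [16, Section 6.1]:

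$$
h_i=0.8,\quad \beta_i=0.2/h_i^2,\quad v_{\max}=20,\quad \psi(v)=4v/v_{\max}^2,\quad \tilde H=10.
$$

Here $b_i=0.2$, $\Lambda_i=0.05$, $|K_i(w)-K_i(v)|\ge|w-v|^2/150$ and $|\sigma(H)|\ge|H|-|H|^3/300$. Both conditions then hold with $\theta=1/2$ and $R=10$ for all $\tau_i\le0.09$.

## 5. Proofs

Put $q_i=h_i\beta_i\chi(v_i)\sigma(H_i)$. Along solutions of (2.1) in $D$,

$$
h_i\dot v_i=v_{i-1}-v_i+q_i,\qquad \dot H_i=-q_i,\qquad \frac{\mathrm d}{\mathrm dt}|H_i|=-|q_i|. \tag{5.1}
$$

In particular, $\int_0^\infty|q_i|\le|H_i(0)|$.

If $\psi'(0)>0$, the ratio $\chi/d$ has positive limits at $0$ and at $v_{\max}$. Hence there are structural constants $c_1,c_2>0$ such that

$$
c_1d(v_i)|H_i|\le|q_i|\le c_2d(v_i)|H_i|\qquad\text{whenever }|H_i(0)|\le1. \tag{5.2}
$$

The proofs of Theorems 1 and 2 use only (5.1), (5.2) and $0\le v_i\le v_{\max}$. These relations are preserved by the *reflection* $(v_i,H_i,q_i)\mapsto(v_{\max}-v_i,-H_i,-q_i)$.

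### Proof of Theorem 1(a)

If $\varepsilon>1$, then $\omega(\varepsilon,\cdot)\ge\min\{1,2/v_{\max}\}$, and (3.1) follows from $0\le v_i\le v_{\max}$. Let therefore $\varepsilon\in(0,1]$ be any upper bound for the numbers $|H_j(0)|$. The case $\varepsilon=0$ follows by a limit. By reflection, it suffices to prove the upper bound. We work on the fixed time interval that defines $M$.

*Step 1: comparison of clocks.* For $i=0,\dots,n$, define $y_i(t)=\int_0^td(v_i)$. By (5.1) and (5.2), for $i\ge1$,

$$
|H_i|\le\varepsilon e^{-c_1y_i},\qquad |q_i|\le c_2\varepsilon\,d(v_i)e^{-c_1y_i}. \tag{5.3}
$$

Thus $y_i$ is the clock by which vehicle $i$ uses up its spacing error.

Let $\varsigma(v)=1$ for $v\le v_{\max}/2$ and $\varsigma(v)=-1$ otherwise. Concavity gives $d(u)\le d(v)+\varsigma(v)(u-v)$. Moreover, $\dot v_i=0$ almost everywhere on the set where $v_i=v_{\max}/2$. Hence, almost everywhere,

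$$
h_i\frac{\mathrm d}{\mathrm dt}d(v_i)=\varsigma(v_i)(v_{i-1}-v_i+q_i)\ge d(v_{i-1})-d(v_i)-|q_i|.
$$

Integration shows that the predecessor's clock is never far ahead:

$$
y_{i-1}\le y_i+h_id(v_i)+\varepsilon. \tag{5.4}
$$

*Step 2: a barrier.* Let $\delta>0$ and $U_i=v_i+\delta e^{-c_1y_i}$. We have $U_0\le M+\delta$ throughout, and $U_i(0)\le M+\delta$ for all $i$.

Suppose that some speed reaches $M+2\delta$. Then there is a first time at which some $U_i$ with $i\ge1$ equals $M+2\delta$. At that time,

$$
\dot U_i\ge0,\qquad U_{i-1}\le U_i,\qquad v_i\in[M+\delta,M+2\delta].
$$

Put $\nu=c_1h_id(v_i)$. From $U_{i-1}\le U_i$ and (5.4),

$$
v_{i-1}-v_i\le\delta e^{-c_1y_i}\big(1-e^{-\nu-c_1\varepsilon}\big)\le\delta e^{-c_1y_i}\big(1-e^{-\nu}+c_1\varepsilon\big).
$$

Since $\nu\le c_1\bar hv_{\max}$, there is a structural $c_3>0$ such that

$$
e^{-\nu}-1+\nu\ge\tfrac12\nu^2e^{-\nu}\ge c_3d(v_i)^2.
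$$

Insert these bounds and (5.3) into $h_i\dot U_i=v_{i-1}-v_i+q_i-\delta\nu e^{-c_1y_i}\ge0$. This gives

$$
c_3\delta\,d(v_i)^2\le c_1\varepsilon\delta+c_2\varepsilon\,d(v_i). \tag{5.5}
$$

Choose a structural $N>(c_1+c_2)/c_3$ and put $\lambda=\sqrt{N\varepsilon}$. Suppose that

$$
d(v)\ge\lambda\ \text{ and }\ \delta\,d(v)\ge\lambda^2\qquad\text{for all }v\in[M+\delta,M+2\delta]\cap[0,v_{\max}]. \tag{5.6}
$$

Then the right side of (5.5) is at most $(c_1+c_2)\delta\,d(v_i)^2/N$, which is a contradiction. Thus (5.6) implies $v_i<M+2\delta$ for all $i$.

*Step 3: choice of $\delta$.* If $d(M)\ge3\lambda$, take $\delta=3\lambda^2/d(M)$, so that $\delta\le\lambda\le d(M)/3$. Then $d\ge d(M)/3$ on the interval in (5.6), and (5.6) holds.

If $d(M)<3\lambda$ and $M+3\lambda<v_{\max}$, then (5.6) holds with $\delta=\lambda$. If $d(M)<3\lambda$ and $M+3\lambda\ge v_{\max}$, then $v_i\le M+3\lambda$ directly.

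In all cases, $v_i-M\le\min\{3\lambda,\ 9\lambda^2/d(M)\}$, which proves (3.1). ∎

### Proof of Theorem 1(b)

Drop the index $i$. Write $e=v_i-v^*$, $\hat e=v_{i-1}-v^*$ and $\varepsilon=|H_i(0)|$. By (5.1), almost everywhere,

$$
h\frac{\mathrm d}{\mathrm dt}|e|^p\le|\hat e|^p-|e|^p-B+p|e|^{p-1}|q|, \tag{5.7}
$$

where $|e|^0=1$ and, by convexity,

$$
B:=|\hat e|^p-|e|^p-p|e|^{p-1}\operatorname{sgn}(e)(\hat e-e)\ge0.
$$

The integral of the last term in (5.7) is at most $pv_{\max}^{p-1}\varepsilon$. This proves (3.2) when $p=1$, when $\varepsilon=0$, and when $\varepsilon>1$. Assume now that $p>1$ and $0<\varepsilon\le1$.

*Step 1: a storage function.* Let $N\ge1$ be a constant to be chosen, and let $\Pi$ be the projection onto $I=[v^*/2,(v^*+v_{\max})/2]$. Define

$$
\delta=\min\Big\{\sqrt{N\varepsilon},\frac{2N\varepsilon}{d(v^*)}\Big\},\qquad g=\max\{\delta,|\Pi(v)-v^*|\},\qquad S=h|e|^p+A|H|g^{p-1},
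$$

with $A=p2^p$. Since $|e|\le2g$, relations (5.1) and (5.7) give, almost everywhere,

$$
\dot S\le|\hat e|^p-|e|^p-B-\frac A2g^{p-1}|q|+A(p-1)|H|g^{p-2}|\dot g|. \tag{5.8}
$$

We claim that the last three terms have a non-positive sum when $N$ is large.

Let $J$ be the set of times at which $v$ is in the interior of $I$ and $|e|>\delta$. Outside $J$, the function $g$ takes at most three values. Hence $\dot g=0$ almost everywhere outside $J$, and the claim holds there.

*Step 2: the estimate on $J$.* On $J$ we have $g=|e|$ and $d(v)\ge\max\{|e|,d(v^*)/2\}$. The definition of $\delta$ then yields

$$
|e|\,d(v)\ge N\varepsilon. \tag{5.9}
$$

Put $\zeta=A(p-1)|H|/(h|e|)$. The last term of (5.8) is at most $\zeta|e|^{p-1}(|\hat e-e|+|q|)$. By (5.2) and (5.9),

$$
\zeta\le\frac{A(p-1)v_{\max}}{\underline hN},\qquad \zeta^2|e|\le\frac{A^2(p-1)^2}{\underline h^2c_1N}|q|. \tag{5.10}
$$

The function $f(x)=|1+x|^p-1-px$ is positive for $x\ne0$, satisfies $f''(0)>0$, and grows superlinearly. Therefore $f(x)\ge c_0\min\{x^2,|x|\}$ for some $c_0=c_0(p)>0$. With $x=(\hat e-e)/e$, we have $B=|e|^pf(x)$. If $\zeta\le c_0$, it follows that

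$$
\zeta|e|^{p-1}|\hat e-e|-B=|e|^p\big(\zeta|x|-f(x)\big)\le|e|^p\zeta^2/c_0.
$$

By (5.10), we can choose $N$, depending only on $p$ and the structural data, so that

$$
\zeta\le\min\{c_0,A/4\},\qquad \zeta^2|e|/c_0\le A|q|/4.
$$

This proves the claim.

*Step 3: integration.* We now have $\dot S\le|\hat e|^p-|e|^p$ and $S\ge0$. Furthermore,

$$
S(0)\le\bar h|e(0)|^p+A\varepsilon\big(|e(0)|^{p-1}+\delta^{p-1}\big).
$$

Estimate (3.2) follows from the three inequalities

$$
\varepsilon|e(0)|^{p-1}\le\varepsilon^p+|e(0)|^p,\qquad \varepsilon\le\max\{1,v_{\max}\}\,\omega(\varepsilon,v^*),\qquad \delta\le2N\omega(\varepsilon,v^*).\qquad ∎
$$

### Proof of Remark 1(b)

The assumption $\psi'(0)>0$ enters only through the lower bound in (5.2). Without it, that bound holds for $v_i\ge\underline v>0$, with $c_1$ depending on $\underline v$. The proof of (3.2) uses it only for $v_i\ge v^*/2$.

For (3.1), run the proof up to the first time at which some speed equals $m/2$. If $\varepsilon$ is below a threshold depending on $m$ and the structural data, the resulting lower bound shows that there is no such time. For larger $\varepsilon$, (3.1) follows from $0\le v_i\le v_{\max}$ after enlarging $C$. ∎

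### Proof of Theorem 2

By reflection, assume that $v^*<v_{\max}$. Put $x_i(t)=\int_0^t(v_i-v^*)$. Then $x_0\ge0$, and integration of (5.1) gives

$$
h_i\dot x_i+x_i=x_{i-1}+\varepsilon-H_i,\qquad x_i(0)=0. \tag{5.11}
$$

Given $0<\alpha\le1/(2\bar h)$ and $t_0\ge0$, define

$$
t_i=t_0-\frac1\alpha\sum_{j=1}^i\ln(1-\alpha h_j),\qquad E_i(t)=e^{-\alpha(t-t_i)},\qquad T_n=t_n+\frac{\ln4}\alpha.
$$

These functions satisfy $h_i\dot E_i+E_i=E_{i-1}$, $E_{i-1}\le E_i\le2E_{i-1}$ and $E_i(0)\ge1$.

Suppose that, for some $c_4>0$,

$$
\varepsilon-H_i\ge c_4\varepsilon(1-2E_{i-1})\qquad\text{for all }i\ge1\text{ and }t\ge0. \tag{5.12}
$$

Scalar comparison in (5.11) and induction on $i$ then give $x_i\ge c_4i\varepsilon(1-2E_i)$. Consequently,

$$
x_n(T_n)\ge c_4n\varepsilon/2. \tag{5.13}
$$

Below, $O(1)$ denotes a quantity that is bounded as $n\to\infty$.

*Case 1: $0<v^*<v_{\max}$.* For small $\varepsilon$, Theorem 1(a) gives $d(v_i)\ge d(v^*)/2$. Take $t_0=0$ and $\alpha=\min\{c_1d(v^*)/2,\,1/(2\bar h)\}$. By (5.3), $H_i\le\varepsilon E_0$, so (5.12) holds with $c_4=1$. Thus $x_n$ increases by at least $n\varepsilon/2$ on $[0,T_n]$, where $T_n\le2\bar hn+O(1)$.

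*Case 2: $v^*=0$.* For small $\varepsilon$, Theorem 1(a) gives $v_i\le v_{\max}/2$. Hence $x_i=y_i\ge0$, and (5.3) yields

$$
c_4\varepsilon\min\{x_i,1\}\le\varepsilon(1-e^{-c_1x_i})\le\varepsilon-H_i\le c_2\varepsilon x_i,\qquad c_4:=1-e^{-c_1}. \tag{5.14}
$$

Take $\alpha=\sqrt\varepsilon$, and choose $t_0$ so that $v_0$ vanishes after $t_0$. Then $1-E_0\le x_0\le1$. Since $\varepsilon-H_i\ge0$, comparison in (5.11) gives $x_i\ge1-E_i$ for all $i$. Together with (5.14), this proves (5.12).

It remains to show that the wave does not arrive too early. For small $\varepsilon$, put

$$
t_i'=\frac1\alpha\sum_{j=1}^i\ln(1+\alpha h_j-c_2\alpha^2)\ge0,\qquad X_i(t)=e^{\alpha(t-t_i')}.
$$

Then $X_0\ge1\ge x_0$ and $h_i\dot X_i+(1-c_2\varepsilon)X_i=X_{i-1}$. The upper bound in (5.14) and comparison give $x_i\le X_i$. In particular, $x_n(t_n')\le1$.

The identity

$$
(1-\alpha h_j)(1+\alpha h_j-c_2\alpha^2)=1-\alpha^2\big(h_j^2+c_2(1-\alpha h_j)\big)
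$$

shows that $0<T_n-t_n'\le c_5n\sqrt\varepsilon+O(1)$ for small $\varepsilon$, with $c_5$ structural. By (5.13), $x_n$ increases by at least $c_4n\varepsilon/2-1$ on $[t_n',T_n]$.

*Conclusion.* In both cases, the integral of $v_n-v^*$ is at least $c_4n\varepsilon/2-1$ over an interval of length at most $c_6n\varepsilon/\omega(\varepsilon,v^*)+O(1)$. Here $c_6\ge1$ depends only on $v^*$ and the structural data. Hölder's inequality gives (3.4) with $c=c_4/(2c_6)$. ∎

### Proof of Theorem 3

We argue by induction on $i$ and drop the index. Write $\hat v=v_{i-1}$, which is admissible by the induction hypothesis. Put

$$
\xi=h\tau a=\frac\tau\theta(w-v),\qquad Z=Y-\tau K(v),\qquad \mu(v)=\frac{h-\tau/\theta-\tau k(v)}{\theta h}.
$$

Then $H=Z+\xi$ and $q=k(v)\sigma(H)/h$. From (4.1), we have $\dot H=\hat v-v-ha$ and $h\tau\dot a=\hat v-v-ha+q$. In the coordinates $(v,w,Y)$, the system therefore reads

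$$
\begin{aligned}
\theta h\,\dot v&=w-v,\\
\dot Y&=\frac{k(v)}h\big(\xi-\sigma(Z+\xi)\big),\\
\frac\tau\theta\,\dot w&=\hat v-w-(\mu(v)-1)(w-v)-\dot Y.
\end{aligned} \tag{5.15}
$$

Condition (4.2) gives

$$
\mu(v)-1\ge\frac{\tau b^2}h+\Lambda R,\qquad \frac\tau\theta\le h. \tag{5.16}
$$

*Step 1: the sign and size of $\dot Y$.* For $v,w\in[0,v_{\max}]$, we claim that

$$
Y\ge\tau K(\max\{v,w\})\Rightarrow\dot Y\le0,\qquad Y\le\tau K(\min\{v,w\})\Rightarrow\dot Y\ge0, \tag{5.17}
$$

$$
w\ge v\Rightarrow-\dot Y\le\frac{k(v)}hZ^+,\qquad w\le v\Rightarrow\dot Y\le\frac{k(v)}hZ^-. \tag{5.18}
$$

Let $Y\ge\tau K(\max\{v,w\})$, so that $Z\ge0$. If $w\le v$, then $\xi\le0$ and $\sigma(Z+\xi)\ge\sigma(\xi)\ge\xi$. If $w>v$, then $Z\ge\tau(K(w)-K(v))$, and $\sigma(Z+\xi)\ge\xi$ by monotonicity and (4.3). This proves the first implication in (5.17).

If $w\ge v$, then $\sigma(Z+\xi)\le\sigma(Z^++\xi)\le Z^++\xi$. This proves the first implication in (5.18). The other two follow by reversing all signs.

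*Step 2: invariance.* Consider the box

$$
0\le v,w\le v_{\max},\qquad \min\{Y(0),0\}\le Y\le\tau K(v_{\max})+R.
$$

The vector field points weakly inward on the $v$-faces by (5.15), and on the $Y$-faces by (5.17).

On the face $w=v_{\max}$, we have $Z^+\le R+\tau b(w-v)$ and $k(v)/h\le\min\{\Lambda(w-v),b/h\}$. By (5.16) and (5.18),

$$
\frac\tau\theta\dot w\le\Big(-(\mu-1)+\Lambda R+\frac{\tau b^2}h\Big)(w-v)\le0.
$$

On the face $w=0$, we have $Z^-\le R+\tau bv$ and $k(v)/h\le\min\{\Lambda v,b/h\}$. The same computation gives $\dot w\ge0$.

The field is continuous in time and locally Lipschitz in the state. By Nagumo's theorem [1], the solution stays in this compact box, and so it is global. In particular, $Y\ge\min\{Y(0),0\}>\ell-r$. Finally,

$$
s-r=Y-\tau K(v)+\frac\tau\theta(w-v)+hv\ge Y+\Big(h-\frac\tau\theta-\tau b\Big)v.
$$

The coefficient of $v$ equals $\theta h\min\mu\ge\theta h$. This proves (a).

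*Step 3: a family of storage functions.* Let $\eta\ge0$ be convex and $C^1$, with $\eta(v^*)=0$. Regard $z$ as a continuous non-decreasing function of $Y$, and set

$$
S=\frac\tau\theta\eta(w)+\theta h\int_{v^*}^v\mu(u)\eta'(u)\,\mathrm du+\int_{\tau K(v^*)}^Y\eta'(z(u))\,\mathrm du.
$$

All three terms are non-negative. Since $1\le\mu\le1/\theta$ and $\tau/\theta\le h$,

$$
\theta h\,\eta(v)\le S\le h\eta(w)+h\eta(v)+|\eta'(z)|\,|Y-\tau K(v^*)|. \tag{5.19}
$$

Put $P=(\eta'(w)-\eta'(v))(w-v)\ge0$ and $Q=(\eta'(z)-\eta'(w))\dot Y$. By (5.15) and convexity,

$$
\begin{aligned}
\dot S&=\eta'(w)(\hat v-w)+\eta'(v)(w-v)-(\mu-1)P+Q\\
&\le\eta(\hat v)-\eta(v)-(\mu-1)P+Q.
\end{aligned}
$$

We show that $Q\le(\tau b^2/h)P$. This is clear if $z=w$. Note that $z>w$ implies $z>0$, and hence $Y\ge\tau K(z)$. Similarly, $z<w$ implies $Y\le\tau K(z)$. There are three cases.

* If $z>w\ge v$ or $z<w\le v$, then $Q\le0$ by (5.17).
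* If $w\ge v$ and $z<w$, then $Z^+\le\tau b(z-v)^+$. By (5.18),
$$Q\le\frac{\tau b^2}h\big(\eta'(w)-\eta'(z)\big)(z-v)^+\le\frac{\tau b^2}hP.$$
* If $w\le v$ and $z>w$, then $Z^-\le\tau b(v-z)^+$. By (5.18),
$$Q\le\frac{\tau b^2}h\big(\eta'(z)-\eta'(w)\big)(v-z)^+\le\frac{\tau b^2}hP.$$

By (5.16), it follows that $\dot S\le\eta(\hat v)-\eta(v)$. Integrating and using (5.19), we obtain

$$
\theta h\,\eta(v(t))+\int_0^t\eta(v)\le\int_0^t\eta(\hat v)+h\eta(v(0))+h\eta(w(0))+|\eta'(z|_{t=0})|\,\varepsilon. \tag{5.20}
$$

If $\eta$ is $L$-Lipschitz, this implies

$$
\theta h\,\eta(v(t))+\int_0^t\eta(v)\le\int_0^t\eta(\hat v)+L\rho. \tag{5.21}
$$

Inequality (5.21) also holds when the convex $L$-Lipschitz function $\eta$ is not $C^1$. Indeed, its Moreau envelopes are $C^1$, convex, non-negative and $L$-Lipschitz. They vanish at $v^*$ and converge uniformly to $\eta$.

*Step 4: proof of (b).* For $p=1$, use (5.21) with $\eta(u)=|u-v^*|$. For $p=\infty$, use $\eta(u)=(|u-v^*|-\|\hat v-v^*\|_{[0,t],\infty})^+$.

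Let $1<p<\infty$ and put $E=\|v-v^*\|_{[0,t],\infty}$, which we may assume positive. Define $\eta$ by $\eta(v^*)=0$ and

$$
\eta'(u)=p\min\{|u-v^*|,E\}^{p-1}\operatorname{sgn}(u-v^*).
$$

Then $\eta(u)\le|u-v^*|^p$, with equality along $v$ on $[0,t]$. Define $X\ge0$ by

$$
X^p=\|\hat v-v^*\|_{[0,t],p}^p+pE^{p-1}\rho.
$$

Applying (5.21) at all times up to $t$ gives $\|v-v^*\|_{[0,t],p}\le X$ and $\theta hE^p\le X^p$. Hence

$$
X^p\le X^{p-1}\Big(\|\hat v-v^*\|_{[0,t],p}+p(\theta h)^{1/p-1}\rho\Big),
$$

which proves (4.4).

*Step 5: proof of (c) and (d).* Estimate (4.5) follows from (5.20) with $\eta(u)=|u-v^*|^p$.

Let $I$ be the interval in (c). Apply (5.20) to vehicles $1,\dots,i$, with any $v^*\in I$ and $\eta=\operatorname{dist}(\cdot,I)^2$. All initial terms vanish, and so does $\int_0^t\eta(v_0)$. Induction gives $\eta(v_i(t))=0$, that is, $v_i(t)\in I$.

Under the assumption of (d), estimate (4.5) gives $v_i-v^*\in L^2(\mathbb R_+)$ for every $i$. The states are bounded, so $v_i$, $a_i$ and $\dot a_i$ are Lipschitz in time. Barbalat's lemma [11] gives successively $v_i\to v^*$, $a_i\to0$ and $\dot a_i\to0$. By (4.1), $\chi(v_i)\sigma(H_i)\to0$. Since $\chi(v^*)>0$ and $H_i$ is bounded, $H_i\to0$. ∎

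### Proof of Proposition 1

(a) The numbers $b_i$ and $\Lambda_i$ have structural upper bounds $\bar b$ and $\bar\Lambda$. Choose $\theta$ with $1/\theta-1>\bar\Lambda R$. Then (4.2) holds for all small $\tau_i$.

There is $L>0$ such that $|\sigma(H)|\ge|H|-LH^2$ on $\mathbb R$. The argument of $\sigma$ in (4.3) has modulus

$$
\frac{\tau_i}\theta|w-v|+\tau_i|K_i(w)-K_i(v)|\le\tau_i\Big(\frac1\theta+\bar b\Big)|w-v|.
$$

By (4.6), condition (4.3) therefore holds as soon as $L\tau_i(1/\theta+\bar b)^2\le c_K$.

(b) Condition (4.3) is automatic because $K_i$ is increasing. With $\theta=1/2$, condition (4.2) reads

$$
\frac{\tau_i}{h_i}(4+2b_i+b_i^2)+\Lambda_iR\le1.
$$

It holds for small $\beta_i$, since $b_i$ and $\Lambda_i$ are proportional to $\beta_i$.

(c) The first follower satisfies

$$
h_1\tau_1\ddot v_1+h_1\dot v_1+v_1=v_0+q_1.
$$

Since $h_1<4\tau_1$, the impulse response $G$ of the left side is a damped sine. Choose $T>0$ with $G(T)<0$. Choose also a continuous $\phi\ge0$, not identically zero, supported so close to $0$ that $(G*\phi)(T)<0$.

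Let $v_0=\lambda\phi$ with $\lambda>0$ small. The initial state is an equilibrium for $\lambda=0$, so Gronwall's inequality gives $(H_1,v_1,a_1)=O(\lambda)$ on $[0,T]$. Since $\chi(0)=\sigma(0)=0$, it follows that $q_1=O(\lambda^2)$. Therefore

$$
v_1(T)=\lambda(G*\phi)(T)+O(\lambda^2)<0
$$

for all small $\lambda$. ∎

## 6. Conclusions

When $\psi'(0)>0$, the nonlinear CTH-based controller of [16] is $L^\infty$ string stable uniformly in the platoon length, and the effect of initial errors on the $L^p$ norms grows only as $n^{1/p}$. The vanishing of the spacing feedback at standstill and at the speed limit has an exact cost: the worst peak response to spacing errors of size $\varepsilon$ rises from order $\varepsilon$ to order $\sqrt\varepsilon$. For a non-decreasing saturation, safety and unit-gain string stability also hold on $D_\tau$ under any lags satisfying (4.2) and (4.3).

Several questions remain. The constants in Theorem 1 have not been optimized, and the standstill case with $\psi'(0)=0$ is not covered. The lag conditions are sufficient, but we have not found the exact threshold for a given gain. Persistent disturbances and input delays are not treated.
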